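# L2 Regularization Wears Off in Continual Learning with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the theory of L2-regularized continual learning carries over from linear models to neural networks. In linear regression, a large fixed strength $\lambda$ keeps the excess risk small for an unlimited number of tasks. We prove that this fails in networks. In any normalized layer of any architecture, and for every loss, initialization and task sequence, the squared gradients that the penalty resists sum to $O(\lambda^2)$ over the entire stream. For smooth normalized networks on $T$ i.i.d. tasks, this causes a collapse at $\lambda\asymp\sqrt T$, where the excess risk rises from order $T^{-1/2}$ to order one. We find the exact constant for identifiable networks. Under the same assumptions, we prove that the optimal strength is still of order $T/\ln T$, which to our knowledge was previously proved only for linear predictors. Finally, adding one linear hidden layer to high-dimensional continual regression produces a sharp threshold at $\sqrt{2VT/\ln T}$, where $V$ is an explicit noise level. Below it, the limiting loss equals that of no regularization.

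## 1 Introduction

A continual learner sees tasks one at a time and must absorb each without erasing the earlier ones. The simplest safeguard is L2 regularization, which fits the current task while penalizing the squared distance to the previous parameters.

This method is well understood for linear models. Karpel et al. (2026a) solved high-dimensional continual regression with label noise and i.i.d. teachers, and reached two conclusions. First, a strong fixed penalty protects the learner indefinitely: the excess loss after infinitely many tasks is $O(1/\lambda)$. Second, the best strength for $T$ tasks is of order $T/\ln T$. Their experiments suggest that the second conclusion extends to networks, and they leave the nonlinear theory open. Karpel et al. (2026b) later pointed out that it is unknown whether L2 regularization acts on networks as it does on linear models.

We show that the first conclusion fails in networks, while the second survives. The cause is scaling symmetry. When weights can be rescaled without changing the function, the penalty alone selects their scale. In a normalized layer it always selects a smaller scale, which makes the next change of function cheaper. Every task that the regularizer resists therefore weakens it permanently.

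**Summary of our contributions.**

1. We prove a deterministic *budget* for L2 regularization (Theorem 1). It requires no statistical model or convexity, and it allows ReLU activations and arbitrary schedules.
2. We deduce that the full label-noise floor returns under any fixed strength, in smooth normalized networks with small noise and in two-layer leaky-ReLU networks with a dominant output weight (Corollaries 2 and 3).
3. For nonlinear normalized networks, we locate the collapse threshold and prove the $T/\ln T$ law (Theorem 4). A rescaling step extends the safe horizon from order $\lambda^2$ to $e^{\Omega(\lambda)}$ (Proposition 5).
4. In a Gaussian instance of the model of Karpel et al. (2026a), with a hidden layer added, we compute the threshold and the limiting loss on both sides of it (Theorem 6).

## 2 Setting: Regularized Continual Learning with Scaling Symmetries

**Learning tasks in a sequence.** Task $t$ is given by a locally Lipschitz loss $L_t(\theta)\ge0$.

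> **Scheme 1: Continual Learning with L2 Regularization**
>
> **Input:** losses $L_1,\dots,L_T$, initialization $\theta_0$, strengths $\lambda_t>0$.
>
> **For** $t=1,\dots,T$: let $\theta_t$ be a stationary point of
> $$J_t(\theta)=L_t(\theta)+\tfrac{\lambda_t}{2}\|\theta-\theta_{t-1}\|^2\qquad\text{with } J_t(\theta_t)\le J_t(\theta_{t-1}).$$

Global minimizers qualify, as do stationary points found by descent from $\theta_{t-1}$. The choice may not depend on future tasks. For nonsmooth losses, gradients are Clarke subgradients. We write $\lambda$ for a fixed strength.

**Definition 1 (Normalized Block).** A group $w$ of at least two parameters is a *normalized block* if every loss is unchanged by $w\mapsto cw$ for $c>0$. We write $w=\rho u$ with $\rho\ge0$ and $\|u\|=1$.

Weights under weight normalization have this property. So do weights feeding a batch or layer normalization whose stabilizing constant is zero. We assume $\rho_0>0$ and optimize over $(\rho,u)$, so the scheme remains defined if $\rho$ reaches zero.

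**Definition 2 (Gain Pair).** A scalar $a$ and a vector $w$ form a *gain pair* if every loss is unchanged by $(a,w)\mapsto(ca,w/c)$ for $c>0$. Its *imbalance* is $Q=a^2-\|w\|^2$.

Examples are the outgoing and incoming weights of a ReLU unit with a scalar output, and a normalization gain together with the linear weights that read it.

**Metrics of interest.** Without regularization, $\theta_t$ would be stationary for $L_t$. The gradient that remains therefore measures what the penalty holds back.

**Definition 3 (Resisted Gradient).** The *resisted gradient* $g_t$ is the gradient of $L_t$ in $w$ at $\theta_t$, after rescaling to $\|w\|=1$ for a normalized block or to $|a|=1$ for a gain pair. In the nonsmooth case, we use the subgradient that certifies stationarity of $J_t$.

## 3 The Regularization Budget and Its Scaling Laws

**Theorem 1 (L2 Regularization Has a Budget).** Run Scheme 1 on any sequence of tasks.

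(a) For every normalized block,
$$\sum_{t=1}^{\infty}\frac{\|g_t\|^2}{\lambda_t^2}\le\frac{\|w_0\|^4}{2}.$$

(b) Suppose each $\theta_t$ is a limit point of gradient flow on $J_t$ started at $\theta_{t-1}$. For every gain pair with $Q_0>0$, the imbalance is nondecreasing, and
$$\sum_{t=1}^{T}\frac{\|g_t\|^2}{\lambda_t^2}\le\ln\frac{Q_T}{Q_0}\le\ln\Big(1+\frac2{Q_0}\sum_{t=1}^T\frac{L_t(\theta_{t-1})}{\lambda_t}\Big).$$

**Proof sketch.** In a normalized block, the step is orthogonal to the *new* weights. Hence $\|w\|^4$ drops by at least $2\|g_t\|^2/\lambda_t^2$. For a gain pair, the same orthogonality holds with respect to the indefinite form $Q$, and forces $Q$ to grow. Appendix A proves the theorem and the two corollaries below.

**Sanity check.** Linear models have no such budget. For $L_t(w)=\frac12(w-y_t)^2$ with i.i.d. uniform signs $y_t$, the remaining gradient is $\frac{\lambda}{1+\lambda}(w_{t-1}-y_t)$. Its second moment is at least $(\frac\lambda{1+\lambda})^2$ on every task. Ignoring label noise requires resisting a gradient of constant size forever, and Theorem 1 forbids this.

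In the next two results, all tasks share $n$ inputs, as in the MNIST experiments of Karpel et al. (2026a). Let $F(\theta)\in\mathbb R^n$ collect the outputs, and let $L_t=\frac12\|F-y_t\|^2$. A network is *fully normalized* if its parameters split into normalized blocks $\ell=1,\dots,k$. It is then a function on a product of spheres $\mathcal U$.

**Corollary 2 (The Noise Floor Returns).** Let $F$ be fully normalized and $C^\infty$ on $\mathcal U$. For Lebesgue-almost every $y^\star\in\mathbb R^n$, there are $r,C>0$ with the following property. For every initialization, schedule and label sequence $y_t=y^\star+z_t$,
$$\sum_{t=1}^\infty\frac1{\lambda_t^2}\Big(\min\{\|z_t\|,r\}-\|F(\theta_t)-y^\star\|\Big)_+^2\le C\sum_{\ell=1}^k\rho_{0,\ell}^4 .$$

Suppose $\|z_t\|\le r$. For fixed $\lambda$, the network's error is then at least $\|z_t\|-\epsilon$ on all but $O(\lambda^2/\epsilon^2)$ tasks. This is essentially the error of copying the latest noisy labels. If $\|z_t\|$ is bounded below, convergence to $y^\star$ requires $\sum_t\lambda_t^{-2}<\infty$, which excludes even $\lambda_t\propto\sqrt t$.

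**Corollary 3 (Two-Layer Networks Forget Completely).** Let $F(\theta)=\sum_ja_j\sigma(Xw_j)$ with $\sigma(v)=\max\{v,\gamma v\}$ and $0<\gamma\le1$. Assume $XX^\top\succeq s_X^2I\succ0$, and let $Y$ bound $\|F(\theta_0)\|$ and every $\|y_t\|$. Train as in Theorem 1(b). If some neuron has imbalance $Q_0>0$, then
$$\sum_{t=1}^T\|F(\theta_t)-y_t\|^2\le\frac{\lambda^2}{\gamma^2s_X^2}\ln\Big(1+\frac{4Y^2T^3}{\lambda Q_0}\Big).$$
For ReLU ($\gamma=0$), suppose all $m$ neurons have initial imbalance at least $Q_0>0$. The bound then holds with $m$ in place of $\gamma^{-2}$, counting only the coordinates where $F(\theta_t)$ is nonzero.

For $1\le\lambda=o(\sqrt{T/\ln T})$, the leaky-ReLU network thus reproduces the current labels, up to a vanishing error, on almost every task.

### 3.1 Special Case: Normalized Networks with i.i.d. Tasks

Consider a fully normalized network with i.i.d. integrable losses. Inputs, teachers and labels may all vary between tasks. Let
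$$R(u)=\mathbb EL_t(u)-\min_{\mathcal U}\mathbb EL_t,\qquad\mathcal M=\{u\in\mathcal U:R(u)=0\}.$$
The gradient noise of block $\ell$ at the optimum is measured by
$$V_\ell^-=\mathbb E\min_{u\in\mathcal M}\|\nabla_\ell L_t(u)\|^2,\qquad V_\ell^+=\max_{u\in\mathcal M}\mathbb E\|\nabla_\ell L_t(u)\|^2 .$$

**Assumption 1 (Regular Noisy Tasks).**

1. Each $L_t$ is $C^3$ on $\mathcal U$, with its first three derivatives bounded by a deterministic constant.
2. The set $\mathcal M$ is a smooth submanifold, possibly finite. The Hessian of $R$ is positive definite normal to $\mathcal M$, and each $L_t$ is constant on $\mathcal M$.
3. Every block has $V_\ell^->0$.
4. We have $u_0\notin\mathcal M$, and every critical point $u$ of $R$ with $R(u)\le R(u_0)$ lies in $\mathcal M$.

Item 2 allows overparameterization, and its last condition holds whenever all minimizers compute the same function. Item 4 excludes failures caused by a bad basin.

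**Definition 4 (Late-Stream Excess Risk).** Taking $T$ divisible by four for convenience, let
$$\mathcal E_T(\lambda)=\frac2T\sum_{T/2<t\le T}\mathbb ER(u_t).$$

**Theorem 4 (Collapse at $\sqrt T$, Optimum at $T/\ln T$).** Under Assumption 1, define
$$\lambda_c^\pm=\max_\ell\frac{\sqrt{2V_\ell^\pm T}}{\rho_{0,\ell}^2}.$$
For every $\epsilon\in(0,1)$, there are $c,C>0$ such that for all sufficiently large $T$:

(a) If $\lambda\le(1-\epsilon)\lambda_c^-$, then $\mathcal E_T(\lambda)\ge c$.

(b) If $\lambda\ge(1+\epsilon)\lambda_c^+$, then $\mathcal E_T(\lambda)\le C(\lambda^{-1}+e^{-cT/\lambda})$.

(c) For every $\lambda\ge1$, we have $\mathcal E_T(\lambda)\ge c(\lambda^{-1}+e^{-CT/\lambda})$.

Consequently, $\inf_\lambda\mathcal E_T(\lambda)\asymp\ln T/T$. Every strength that attains this infimum within a factor of two satisfies $\lambda\asymp T/\ln T$.

**Interpretation.** Call the network *identifiable* if its minimizer is unique up to orthogonal maps of the individual blocks that preserve the function. Neuron permutations are such maps when the blocks are layers. For these networks $\lambda_c^-=\lambda_c^+$, so the transition is sharp. An arbitrarily small relative decrease in $\lambda$ moves the risk from order $T^{-1/2}$ to order one. The threshold is set by the first block to exhaust its budget.

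**Proposition 5 (Renormalization).** Under Assumption 1, suppose each block is rescaled to its initial norm after every task. Then, for all sufficiently large $\lambda$ and all $T$,
$$\mathcal E_T(\lambda)\le C(\lambda^{-1}+e^{-cT/\lambda}+Te^{-c\lambda}).$$

Both results are proved in Appendix B.

### 3.2 Special Case: High-Dimensional Regression with a Hidden Layer

Let $X_t\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,v_x)$ entries, with $n/d\to\alpha\in(0,1)$. The labels are $y_t=X_tw_t^\star+z_t$, where $z_t\sim\mathcal N(0,v_zI)$ and $w_t^\star\sim\mathcal N(w^\star,\frac sdI)$. All these variables are independent. The constants $v_x,v_z,\|w^\star\|>0$ and $s\ge0$ are fixed.

We use the predictor $\beta=aw$ with a trainable scalar $a$, starting from $a_0=1$ and $w_0=0$. We train as in Theorem 1(b) with $L_t=\frac1{2d}\|X_t\beta-y_t\|^2$. Here this yields the unique global minimizer of each $J_t$. Freezing $a$ recovers the scheme of Karpel et al. (2026a), and we use their generalization loss
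$$G_T=\frac1T\sum_{i=1}^T\|\beta_T-w_i^\star\|^2 .$$
A linear network $x\mapsto\mathbf a^\top Wx$ of any width reduces to this model when $\|\mathbf a_0\|=1$ and $W_0=0$, because gradient flow preserves the form $(\mathbf a,W)=(a\mathbf a_0,\mathbf a_0w^\top)$.

**Theorem 6 (Exact Threshold with One Hidden Layer).** Define
$$V=\alpha v_x\big(v_z+(1+\alpha)v_xs\big),\qquad\lambda_c=\sqrt{\frac{2VT}{\ln T}}.$$
Fix $\epsilon\in(0,1)$ and let $\lambda=\lambda(T)$. As $d\to\infty$ and then $T\to\infty$, in probability,
$$G_T\longrightarrow\begin{cases}2s+\dfrac{v_z}{v_x(1-\alpha)}&\text{if }0<\lambda\le(1-\epsilon)\lambda_c,\\[8pt]s&\text{if }(1+\epsilon)\lambda_c\le\lambda=o(T).\end{cases}$$

**Interpretation.** The first limit is the long-run loss of unregularized learning (Lin et al., 2023). The second is the irreducible teacher variance. With $a$ frozen, a large fixed $\lambda$ comes within $O(1/\lambda)$ of the second limit. Training this one additional parameter moves the loss to the first. The theorem also shows that the logarithm in Theorem 1(b) governs the true threshold. The proof is in Appendix C.

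> **Take-Home Message: L2 Regularization Has a Lifetime**
>
> A normalized layer with gradient noise $V$ can be protected for about $\lambda^2\|w_0\|^4/(2V)$ tasks. If the horizon is known, scale $\lambda$ nearly linearly with it. If it is unknown, restore the norms of normalized layers after each task, which leaves the function unchanged.

## 4 Related Work and Discussion

| Paper | Model | Finding on the strength |
|---|---|---|
| Levinstein et al. (2025) | Noiseless linear regression | $\lambda\asymp\ln T$ is nearly worst-case optimal |
| Karpel et al. (2026a) | Noisy linear regression | Floor $O(1/\lambda)$, optimum $T/\ln T$ |
| Karpel et al. (2026b) | Linear classification | Optimum $T/\ln T$ |
| Schliserman et al. (2026) | Homogeneous networks | Weak-regularization limit |
| **This paper** | Nonlinear normalized networks | Collapse at $\sqrt T$, optimum $T/\ln T$ |
| **This paper** | Two-layer linear networks | Collapse at $\sqrt{T/\ln T}$ |

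**Symmetry and weight norms.** Gradient flow conserves the norm of a normalized block and the imbalance of a gain pair (Du et al., 2018; Kunin et al., 2021). Gradient *descent* increases the norm by a Pythagorean identity, which lowers its effective step size (Salimans and Kingma, 2016; Arora et al., 2019). Stochastic gradients pull the imbalance toward an equilibrium (Ziyin et al., 2024). The one-step identities behind Theorem 1 are the implicit-step counterparts of these known computations. Our contribution is the resulting budget and its consequences for generalization.

**Explicit versus implicit regularization.** In linear regression, tuned early stopping and tuned L2 regularization are asymptotically equivalent (Karpel and Soudry, 2026). In normalized networks, they move the weight norm in opposite directions. Lyle et al. (2024) proposed renormalization to prevent the loss of plasticity caused by growing norms. Proposition 5 uses the same operation against the loss of stability caused by shrinking norms.

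**Proximal methods.** On i.i.d. tasks, Scheme 1 is the stochastic proximal point method, which is known for its stability on convex problems (Asi and Duchi, 2019). Our estimates before the collapse use standard stochastic approximation arguments (e.g., Bach and Moulines, 2011).

**Inexact optimization.** Suppose $\|\nabla_wJ_t(\theta_t)\|\le\nu$ and $\rho_t>0$ in a normalized block. Appendix A shows that
$$\sum_{t\le T}(\|g_t\|-\nu\rho_t)_+^2\le\tfrac12\lambda^2\rho_0^4+2\lambda\nu\sum_{t\le T}\rho_t^3 .\tag{1}$$
For bounded norms and $\lambda\ge1$, the effect therefore persists at accuracy $\nu=o(1/\lambda)$. Coarser optimization, or a positive stabilizing constant in the normalization, may interrupt it.

**Future directions.** Theorem 1(b) needs a dominant gain, so it does not cover unnormalized ReLU networks at every initialization. When the minimizers form a continuum, we determine the collapse threshold only up to a constant factor. We ran no experiments, and the size of the effect under practical optimizers remains to be measured.

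## Appendix A: Proving the Main Result (Theorem 1)

Write $\Delta w=w_t-w_{t-1}$ and $\Delta a=a_t-a_{t-1}$.

**Proof of Theorem 1(a).** Stationarity in $\rho\ge0$ and in $u$ gives
$$\rho_t=\langle u_t,w_{t-1}\rangle_+,\qquad g_t=-\lambda_t\rho_t\Delta w .\tag{2}$$
If $\rho_t>0$, then $\Delta w\perp w_t$, so $\rho_{t-1}^2=\rho_t^2+\|\Delta w\|^2$. Squaring gives
$$\rho_{t-1}^4-\rho_t^4=2\|g_t\|^2/\lambda_t^2+\|\Delta w\|^4 .\tag{3}$$
If $\rho_t=0$, then $g_t=0$. In both cases $\rho_{t-1}^4-\rho_t^4\ge2\|g_t\|^2/\lambda_t^2$, and the sum telescopes. ∎

**Proof of Theorem 1(b).** Differentiating the symmetry at $c=1$ shows that every gradient $\xi$ of $L_t$ satisfies $a\xi_a=\langle w,\xi_w\rangle$. The identity passes to limits and convex hulls, and hence to Clarke subgradients.

Assume inductively that $Q_{t-1}>0$. Along gradient flow on $J_t$, the loss does not contribute to $\dot Q$, so
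$$\dot Q=2\lambda_t\big(aa_{t-1}-\langle w,w_{t-1}\rangle-Q\big).$$
While $Q>0$, the sign of $a$ is constant, and
$$aa_{t-1}-\langle w,w_{t-1}\rangle\ge|aa_{t-1}|-\|w\|\|w_{t-1}\|\ge\sqrt{QQ_{t-1}}.$$
Thus $\dot Q\ge0$ whenever $0<Q\le Q_{t-1}$. It follows that $Q_t\ge Q_{t-1}$ and that $a$ keeps its sign.

Stationarity at $\theta_t$ gives $a_t\Delta a=\langle w_t,\Delta w\rangle$ and $\|\Delta w\|=|a_t|\|g_t\|/\lambda_t$. Expanding $Q_{t-1}$ around $\theta_t$ then gives
$$Q_t-Q_{t-1}=\|\Delta w\|^2-(\Delta a)^2 .$$
By Cauchy–Schwarz, $(\Delta a)^2\le\|w_t\|^2\|\Delta w\|^2/a_t^2$. Therefore
$$Q_t\|g_t\|^2/\lambda_t^2\le Q_t-Q_{t-1}\le a_t^2\|g_t\|^2/\lambda_t^2 .\tag{4}$$
The left inequality implies $\|g_t\|^2/\lambda_t^2\le1-Q_{t-1}/Q_t\le\ln(Q_t/Q_{t-1})$. The descent condition implies $Q_t-Q_{t-1}\le\|\Delta w\|^2\le2L_t(\theta_{t-1})/\lambda_t$. Summing each of these bounds proves the claim. ∎

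**Proof of (1).** Since $\nabla_wL_t\perp w_t$, we have $|\langle u_t,\Delta w\rangle|\le\nu/\lambda$. Hence
$$\rho_{t-1}^2-\rho_t^2\ge\|\Delta w\|^2-2\rho_t\nu/\lambda .$$
Also $\lambda\rho_t\|\Delta w\|\ge\|g_t\|-\nu\rho_t$. Insert both bounds into $\rho_{t-1}^4-\rho_t^4\ge2\rho_t^2(\rho_{t-1}^2-\rho_t^2)$ and sum. ∎

**Proof of Corollary 2.** The critical values of $F$ form a compact set, which has measure zero by Sard's theorem. For $y^\star$ outside this set, choose $r$ so that the closed ball of radius $r$ about $y^\star$ avoids it. The preimage of the ball is compact, so there is $c>0$ with $\|DF(u)^\top v\|\ge c\|v\|$ on it.

If $F(\theta_t)$ lies outside the ball, the $t$-th summand vanishes. Otherwise,
$$\|z_t\|-\|F(\theta_t)-y^\star\|\le\|F(\theta_t)-y_t\|\le\|\nabla L_t(u_t)\|/c .$$
Now sum Theorem 1(a) over the blocks. ∎

**Proof of Corollary 3.** Let $e_t=F(\theta_t)-y_t$. Descent gives $\|e_t\|\le\|F(\theta_{t-1})-y_t\|$, so by induction $\|F(\theta_{t-1})-y_t\|\le2Yt$. Hence $2\sum_{t\le T}L_t(\theta_{t-1})\le4Y^2T^3$.

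A neuron's resisted gradient is $\pm X^\top De_t$, where $D$ is diagonal with entries in $[\gamma,1]$. Its norm is at least $\gamma s_X\|e_t\|$, and Theorem 1(b) applies.

For ReLU, every nonzero output coordinate $i$ has an active neuron, for which $D_{ii}=1$. Use $\|X^\top De_t\|\ge s_X\|De_t\|$ and sum Theorem 1(b) over the neurons. ∎

## Appendix B: Proofs for Section 3.1

Write $R_t=R(u_t)$, and let $\mathbb E_t$ condition on the first $t$ iterations. Constants $c,C>0$ may change between lines, and depend only on the task distribution, $\theta_0$ and $\epsilon$. Let $H$ bound both $\|\nabla L_t\|$ and its Lipschitz constant on $\mathcal U$.

By Assumption 1 and compactness, there is $r>R_0$ such that
$$R\ge c\operatorname{dist}(\cdot,\mathcal M)^2\ \text{ and }\ \|\nabla R\|^2\le CR\ \text{ on }\mathcal U,\qquad\|\nabla R\|^2\ge cR\ \text{ on }\{R\le r\}.\tag{5}$$

### B.1 Auxiliary Lemmas

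**Lemma B.1 (Remaining Budget).** For $0\le j<T$ and every block $\ell$,
$$\Big(\frac1{T-j}\sum_{t=j+1}^T\mathbb E_jR_t\Big)^{1/2}\ge c\Big(\sqrt{V_\ell^-}-\frac{\lambda\rho_{j,\ell}^2}{\sqrt{2(T-j)}}\Big).$$

*Proof.* We have
$$\min_{u\in\mathcal M}\|\nabla_\ell L_t(u)\|\le\|g_{t,\ell}\|+H\operatorname{dist}(u_t,\mathcal M).$$
Take root mean squares over $t>j$ and over the future tasks. The left side becomes $\sqrt{V_\ell^-}$. On the right, use Minkowski's inequality, Theorem 1(a) started at time $j$, and (5). ∎

Define the effective steps $\eta_{t,\ell}=1/(\lambda\rho_{t-1,\ell}^2)$ and $\eta_t=\max_\ell\eta_{t,\ell}$. They are determined before task $t$ arrives.

**Lemma B.2 (Small Steps).** There is $\bar\eta>0$ such that, whenever $\eta_t\le\bar\eta$,
$$u_{t,\ell}=u_{t-1,\ell}-\eta_{t,\ell}\nabla_\ell L_t(u_{t-1})+O(\eta_t^2),\tag{6}$$
$$\lambda^2(\rho_{t-1,\ell}^4-\rho_{t,\ell}^4)=2\|\nabla_\ell L_t(u_{t-1})\|^2+O(\eta_t)\le3H^2,\tag{7}$$
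$$\mathbb E_{t-1}R_t\ge(1-C\eta_t)R_{t-1}+c\eta_t^2.\tag{8}$$

*Proof.* Fix a block and drop its index, except on $\eta_{t,\ell}$. The loss has bounded oscillation, so descent gives $\|\Delta w\|^2\le C\eta_{t,\ell}\rho_{t-1}^2$. For small $\bar\eta$, this implies that $\rho_t>0$ and that the angle $\phi$ between $u_t$ and $u_{t-1}$ is at most $\pi/4$. By (2),
$$\rho_t=\rho_{t-1}\cos\phi,\qquad u_{t-1}=u_t\cos\phi+\frac{\eta_{t,\ell}\,g_t}{\cos\phi},\qquad\sin\phi\cos\phi=\eta_{t,\ell}\|g_t\|.$$
So $\phi=O(\eta_t)$ in every block, and $g_t=\nabla_\ell L_t(u_{t-1})+O(\eta_t)$. This proves (6). By (3), the left side of (7) equals $\|g_t\|^2(2+\tan^2\phi)$, which proves (7).

For (8), put $v=(\kappa_\ell\nabla_\ell L_t(u_{t-1}))_\ell$ with $\kappa_\ell=\eta_{t,\ell}/\eta_t$. Taylor expansion at $u_{t-1}$, together with (5) and (6), gives
$$\mathbb E_{t-1}R_t=R_{t-1}-\sum_\ell\eta_{t,\ell}\|\nabla_\ell R\|^2+\frac{\eta_t^2}2\,\mathbb E_{t-1}\big[v^\top\nabla^2R\,v\big]+O\big(\eta_t^2\sqrt{R_{t-1}}+\eta_t^3\big).\tag{9}$$

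Suppose first that $u_{t-1}\in\mathcal M$. Then $\nabla L_t$ is normal to $\mathcal M$. Moreover, $\langle v,\nabla L_t\rangle=\sum_\ell\kappa_\ell\|\nabla_\ell L_t\|^2$ is positive with positive probability. On that event $v$ has a nonzero normal component, so $\mathbb E[v^\top\nabla^2R\,v]>0$.

By continuity and compactness, this expectation is bounded below on some set $\{R\le r_1\}$, uniformly over $\kappa\in[0,1]^k$ with $\max_\ell\kappa_\ell=1$. Decreasing $r_1$ and $\bar\eta$ absorbs the error term in (9), which proves (8) on this set. If $R_{t-1}>r_1$, then (8) follows from $|R_t-R_{t-1}|\le C\eta_t$ after increasing $C$. ∎

Set
$$C_1=\frac{\sqrt6H}{\min_\ell\rho_{0,\ell}^2},\qquad\delta=\min_\ell\min\Big\{\frac{1-(1+\epsilon)^{-2}}2\rho_{0,\ell}^4,\ \frac{V_\ell^-}{16C_1^2}\Big\},$$
and note that $\lambda_c^\pm\le C_1\sqrt T$. Define
$$\tau_\rho=\inf\{t:\min_\ell\rho_{t,\ell}^4\le\delta\},\qquad\tau=\tau_\rho\wedge\inf\{t:R_t>r\}.$$
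For $t\le\tau_\rho$, all effective steps lie in $[c/\lambda,C/\lambda]$. Finally, let
$$Z=\max_\ell\max_{t\le\tau\wedge T}\operatorname{dist}\Big(\rho_{0,\ell}^4-\rho_{t,\ell}^4,\ \frac{2t}{\lambda^2}[V_\ell^-,V_\ell^+]\Big).$$

**Lemma B.3 (Stability Before Collapse).** For sufficiently large $\lambda$,
$$\mathbb E[R_t;\tau>t]\le R_0e^{-ct/\lambda}+C/\lambda,\qquad\mathbb P(\tau\le T,\ R_\tau>r)\le CTe^{-c\lambda}.$$
If also $\lambda\ge\lambda_c^-/2$, then $\mathbb EZ^2\le C/\lambda$.

*Proof.* On $\{\tau>t-1\}$, equations (5), (6) and (9) give
$$\mathbb E_{t-1}R_t\le(1-c/\lambda)R_{t-1}+C/\lambda^2,\qquad|R_t-R_{t-1}|\le C\big(\sqrt{R_{t-1}}/\lambda+\lambda^{-2}\big).$$
Iterating the first inequality proves the first claim.

Let $W_t=e^{\vartheta\lambda R_t}$ for a small constant $\vartheta>0$. On the same event, Hoeffding's lemma gives
$$\mathbb E_{t-1}W_t\le W_{t-1}\exp(-cR_{t-1}+C/\lambda)\le W_{t-1}+C'/\lambda .$$
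For the last step, the exponent is positive only when $R_{t-1}=O(1/\lambda)$, and then $W_{t-1}=O(1)$. Thus $\mathbb EW_{\tau\wedge T}\le e^{\vartheta\lambda R_0}+CT/\lambda$. Since $r>R_0$, Markov's inequality proves the second claim.

By (5), the conditional mean of $\|\nabla_\ell L_t(u_{t-1})\|^2$ is within $C\sqrt{R_{t-1}}$ of $[V_\ell^-,V_\ell^+]$. Sum (7) up to $\tau\wedge T$. Doob's inequality bounds the martingale part, and the first claim bounds the remaining error:
$$(\mathbb EZ^2)^{1/2}\le\frac C{\lambda^2}\Big(\sqrt T+\sum_{t<T}\big(\mathbb E[R_t;\tau>t]\big)^{1/2}+\frac T\lambda\Big)\le\frac C{\lambda^2}\Big(\sqrt T+\lambda+\frac T{\sqrt\lambda}\Big).$$
Since $T\le C\lambda^2$, this is at most $C/\sqrt\lambda$. ∎

### B.2 Proof of Theorem 4

**Part (a).** Let $\ell$ attain the maximum defining $\lambda_c^-$. If $\lambda\le\lambda_c^-/2$, then $\lambda^2\rho_{T/2,\ell}^4/T\le V_\ell^-/2$. Lemma B.1 with $j=T/2$ gives the claim.

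Otherwise $\lambda\asymp\sqrt T$. By Lemma B.3, with probability $1-o(1)$ one of the following holds.

- We have $\tau_\rho\le T/2$. Then some block $\ell'$ satisfies $\lambda^2\rho_{T/2,\ell'}^4/T\le C_1^2\delta\le V_{\ell'}^-/16$.
- We have $\tau>T/2$ and $Z\le\epsilon V_\ell^-T/\lambda^2$. Since $\rho_{0,\ell}^4\le2(1-\epsilon)V_\ell^-T/\lambda^2$, it follows that $\lambda^2\rho_{T/2,\ell}^4/T\le(1-\epsilon)V_\ell^-$.

In either case, Lemma B.1 with $j=T/2$ bounds the conditional late-stream risk below by a constant.

**Part (b).** On $\{Z<\delta\}$, every block and every $t\le\tau\wedge T$ satisfy
$$\rho_{t,\ell}^4\ge\big(1-(1+\epsilon)^{-2}\big)\rho_{0,\ell}^4-Z>\delta .$$
Hence $\mathbb P(\tau\le T)\le\mathbb P(Z\ge\delta)+CTe^{-c\lambda}\le C/\lambda$. Since $R$ is bounded, Lemma B.3 gives $\mathbb ER_t\le R_0e^{-ct/\lambda}+C/\lambda$ for all $t\le T$.

**Part (c).** First let $\lambda\ge C_1\sqrt T$. By (7) and induction, $\rho_{t,\ell}^4\ge\rho_{0,\ell}^4/2$ for all $t\le T$. Then (8) gives
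$$\mathbb ER_t\ge(1-C/\lambda)\mathbb ER_{t-1}+c/\lambda^2 .$$
Since $R_0>0$, this implies both $\mathbb ER_t\ge c/\lambda$ and $\mathbb ER_t\ge ce^{-CT/\lambda}$.

For $\lambda<C_1\sqrt T$, the exponential term is at most $1/\lambda$ once $T$ is large. It therefore suffices to show $\mathcal E_T\ge c/\lambda$. The proof of (a) covers $\lambda\le\lambda_c^-/2$.

In the remaining range, let $p=\mathbb P(\tau_\rho\le3T/4)$ and $x_t=\mathbb E[R_t;\tau_\rho>t]$. For $t\le3T/4$, inequality (8) gives
$$x_t\ge(1-C/\lambda)x_{t-1}+c(1-p)/\lambda^2-C\,\mathbb P(\tau_\rho=t).$$
Lemma B.3 gives $x_{3T/4}=o(1)$. Summing over $T/2+2\le t\le3T/4$, we obtain
$$\frac{CT}\lambda\mathcal E_T(\lambda)\ge\frac{c(1-p)T}{\lambda^2}-Cp-o(1).$$
Because $T/\lambda^2\ge C_1^{-2}$, this yields $\mathcal E_T\ge c/\lambda$ whenever $p$ is below a small constant $p_0$. If $p\ge p_0$, apply Lemma B.1 with $j=3T/4$ to a block with $\rho_{j,\ell}^4\le\delta$. This gives $\mathcal E_T\ge cp_0$.

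**The optimal strength.** Take $\lambda=c'T/\ln T$ in (b), with $c'$ small. This gives $\inf_\lambda\mathcal E_T\le C\ln T/T$.

Conversely, suppose $\mathcal E_T(\lambda)\le2C\ln T/T$. Part (a) shows that $\lambda\ge1$. The first term of (c) then forces $\lambda\gtrsim T/\ln T$, and the second forces $\lambda\lesssim T/\ln T$. For such $\lambda$, part (c) gives $\mathcal E_T\gtrsim\ln T/T$. ∎

**Proof of Proposition 5.** With renormalization, $\eta_{t,\ell}=1/(\lambda\rho_{0,\ell}^2)$ for every $t$. The first two estimates of Lemma B.3 therefore hold with $\tau=\inf\{t:R_t>r\}$. Combine them using the boundedness of $R$. ∎

## Appendix C: Proof of Theorem 6

By Appendix A, $a_t>0$ and $Q_t\ge1$, and (4) gives $\|g_t\|<\lambda$. Replacing the convex loss in $J_t$ by its tangent at $\beta_t$ produces a lower bound that touches $J_t$ at $\theta_t$. Since $\|g_t\|<\lambda$, this bound is a strictly convex quadratic in $(a,w)$, and it is stationary at $\theta_t$. So $\theta_t$ is the unique global minimizer, as claimed in Section 3.2.

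### C.1 The High-Dimensional Limit

Put $H_t=X_t^\top X_t/d$, $\kappa_t=a_t^2/\lambda$, $P_t=(I+\kappa_tH_t)^{-1}$ and $\xi_t=w_t^\star-w^\star$. With $v_t=a_tw_{t-1}-w^\star$, stationarity in $w$ gives
$$\beta_t-w^\star=P_tv_t+\kappa_tP_t\big(H_t\xi_t+X_t^\top z_t/d\big),\qquad g_t=P_t\big(H_tv_t-H_t\xi_t-X_t^\top z_t/d\big).\tag{10}$$

By the Marchenko–Pastur theorem, the spectral distribution of $H_t$ converges to a law $\mu$. This law has mass $1-\alpha$ at zero, and its remaining mass lies in a compact subset of $(0,\infty)$. It satisfies
$$\int h\,d\mu=\alpha v_x,\qquad\int h^2d\mu=\alpha(1+\alpha)v_x^2,\qquad\int_{h>0}\frac{d\mu}h=\frac\alpha{v_x(1-\alpha)}.$$
Define the following functions of $\kappa$:
$$b=\int\frac{d\mu}{1+\kappa h},\quad A=\int\frac{d\mu}{(1+\kappa h)^2},\quad D=\int\frac{h^2\,d\mu}{(1+\kappa h)^2},\quad N=\int\frac{v_zh+sh^2}{(1+\kappa h)^2}d\mu .$$
The function $N$ is decreasing, with $N(0)=V$. Writing $q=\kappa/(1+\kappa)$, we have
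$$1-b\asymp1-A\asymp q,\qquad D\asymp N\asymp(1+\kappa)^{-2},\qquad0\le A-b^2\le\kappa^2D\le Cq^2 .\tag{11}$$

Let $B=\|w^\star\|$. Decompose $w_t=x_tw^\star+w_t^\perp$ orthogonally, and set $p_t=\|w_t^\perp\|^2$ and $\Gamma_t=\|g_t\|^2$. Then $a_t^2=Q_t+B^2x_t^2+p_t$. Also set
$$E_t=\|\beta_t-w^\star\|^2=B^2(a_tx_t-1)^2+a_t^2p_t,\qquad U_t=\|v_t\|^2=B^2(a_tx_{t-1}-1)^2+a_t^2p_{t-1}.$$

Fix $\lambda$ and $T$. The descent condition shows inductively that all these quantities are tight as $d\to\infty$.

Condition on the past and expand the inner products arising from (10), first treating $a_t$ as a fixed number. Each matrix function $f(H_t)$ that occurs is rotationally invariant. For bounded vectors $e,e'$ determined by the past, it follows that $e^\top f(H_t)e'-\langle e,e'\rangle\int f\,d\mu\to0$ in probability. Gaussian quadratic forms in $\xi_t$ and $z_t$ concentrate at their means, and the cross terms vanish.

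On compact ranges, these forms are Lipschitz in $a_t$ with tight constants. The convergence is therefore uniform, and it applies to the data-dependent $a_t$. Consequently, every subsequential limit in distribution almost surely satisfies (4) and
$$x_t=bx_{t-1}+\frac{1-b}{a_t},\qquad p_t=Ap_{t-1}+(A-b^2)B^2\Big(x_{t-1}-\frac1{a_t}\Big)^2+\frac{\kappa_t^2N}{a_t^2},\tag{12}$$
$$E_t=AU_t+\kappa_t^2N,\qquad\Gamma_t=N+DU_t,\tag{13}$$
with all functions evaluated at $\kappa_t$.

In the same limit, $\langle w_i,\xi_i\rangle=(1-b)s/a_i$, and $\langle w_t,\xi_i\rangle=b\langle w_{t-1},\xi_i\rangle$ for $t>i$. Comparing with (12) gives $\sum_i\langle w_T,\xi_i\rangle=sx_T$. Hence
$$G_T=E_T+s-2s\,a_Tx_T/T .\tag{14}$$

It remains to analyze an arbitrary solution of these deterministic relations with $x_0=p_0=0$ and $Q_0=1$. All bounds below are uniform over solutions.

### C.2 Uniform Bounds

Since $a_t\ge1$, equation (12) gives $x_t\in[0,1]$ and $p_t\le(1-cq_t)p_{t-1}+Cq_t^2$. Hence $p_t\le C$ and
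$$Q_t\le a_t^2\le Q_t+C .$$
In particular, $U_t\le Ca_t^2$. Equations (4), (11) and (13) now give
$$1-\frac{Q_{t-1}}{Q_t}\le\frac{Ca_t^2}{(\lambda+a_t^2)^2}\le\frac{Cq_t}{\lambda+Q_t}.\tag{15}$$

Put $m_t=\sqrt{Q_t}\,x_t$ and $\pi_t=Q_tp_t$. If $\lambda+Q_t$ exceeds a large constant, then (12) and (15) imply
$$m_t\le(1-cq_t)m_{t-1}+Cq_t,\qquad\pi_t\le(1-cq_t)\pi_{t-1}+Cq_t^2(1+m_{t-1}^2).\tag{16}$$
Otherwise $Q_t$ is bounded, and so are $m_t$ and $\pi_t$. Thus $m_t,\pi_t\le C$ for all $t$ and $\lambda$. It follows that $E_t\le C$, and that the last term of (14) is $O(1/T)$.

### C.3 Below the Threshold

Choose $\nu\in(0,1)$ so small that $Q_t\le\nu\lambda$ implies $N(\kappa_t)\ge(1-\epsilon)V$. By (4) and (13), each step with $Q_t\le\nu\lambda$ raises $\ln Q$ by at least $(1-\epsilon)V/\lambda^2$.

For large $T$, we have $\lambda\le(1-\epsilon)\lambda_c\le\sqrt T$. The number of such steps is therefore at most
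$$\frac{\lambda^2\cdot\frac12\ln T}{(1-\epsilon)V}\le(1-\epsilon)T .$$

Every later step satisfies
$$Q_t-Q_{t-1}\ge\frac{cQ_t}{(\lambda+a_t^2)^2}\ge\frac{c'}{Q_t},$$
so $Q_t^2-Q_{t-1}^2\ge c'$. Uniformly over $(1-\epsilon/2)T\le t\le T$, it follows that
$$Q_t\ge c\sqrt T,\qquad\kappa_t\ge c\sqrt{\ln T}\to\infty .$$

By (15), $a_t/a_{t-1}\to1$ on this range, so $U_t=E_{t-1}+o(1)$. Equation (13) becomes
$$E_t=(1-\alpha)E_{t-1}+\alpha s+\frac{\alpha v_z}{v_x(1-\alpha)}+o(1).$$
Iterating gives $E_T\to s+v_z/(v_x(1-\alpha))$. With (14), this proves the first case.

### C.4 Above the Threshold

Fix a small $\nu>0$, and take $T$ large enough that $\lambda\ge1/\nu$ and (16) always applies. In this subsection, constants do not depend on $\nu$.

We show by induction that $Q_t\le\nu\lambda$ for all $t\le T$. Suppose this holds at time $t-1$. Then (15) gives $Q_t\le2\nu\lambda$. Hence $q_i\le C\nu$ for all $i\le t$, and (16) gives $\pi_i\le C\nu$.

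*The predictor tracks the teacher.* Let $\varphi_i(x)=(Q_i+B^2x^2)^{-1/2}$, and let $\bar x_i\le Q_i^{-1/2}$ be its positive fixed point. On $[0,1]$, the function $\varphi_i$ is decreasing and $B^2$-Lipschitz. Moreover,
$$|a_i^{-1}-\varphi_i(x_i)|\le C\nu/\sqrt{Q_i}.$$
The differences $\varphi_i(x_i)-\bar x_i$ and $x_i-\bar x_i$ have opposite signs. So (12) yields
$$|x_i-\bar x_i|\le b\,|x_{i-1}-\bar x_i|+Cq_i\nu/\sqrt{Q_i}.$$

The identity $Q_i\bar x_i^2=1-B^2\bar x_i^4$ shows that $\bar x_i\le\bar x_{i-1}\le\bar x_i\sqrt{Q_i/Q_{i-1}}$. By (15), the quantity $\zeta_i=\sqrt{Q_i}\,|x_i-\bar x_i|$ therefore satisfies
$$\zeta_i\le(1-cq_i)\zeta_{i-1}+Cq_i\nu .$$
Since $q_i\ge1/(1+\lambda)$ and $\zeta_0\le1$, we get $\zeta_i\le e^{-ci/\lambda}+C\nu$. Also $|a_ix_i-1|\le C(\zeta_i+\nu)$, and (13) gives $U_i\le E_i/(1-\alpha)$. Consequently,
$$E_i+U_i\le C(\nu+e^{-ci/\lambda})\qquad\text{for all }1\le i\le t.\tag{17}$$

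*The imbalance stays small.* Whenever $Q_i\ge1/\nu$, we have $a_i^2/Q_i\le1+C\nu$. Equations (4), (13) and (17) then give
$$\ln\frac{Q_i}{Q_{i-1}}\le\frac{V+C\nu+Ce^{-ci/\lambda}}{\lambda^2}.$$
Sum over these steps and use $\lambda\ge(1+\epsilon)\lambda_c$. If $\nu$ is small relative to $\epsilon$, then
$$\ln Q_t\le\ln\frac1\nu+\frac{\ln T}{2(1+\epsilon)}+\frac C\lambda .$$
Thus $Q_t=o(\lambda)$ uniformly in $t$, which closes the induction for large $T$.

Finally, $T/\lambda\to\infty$, so (17) gives $\limsup_TE_T\le C\nu$. Letting $\nu\to0$ and using (14) proves $G_T\to s$. ∎
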